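\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\Cp}{cap}

\title{Finite-Sample Safety Evaluation for Connected and Automated Vehicles with Capped Control Variates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The crash rate of an automated vehicle can be estimated by drawing the actions of surrounding vehicles from a mixture of $J$ importance functions at up to $L$ critical moments. For this setting, the sparse control variates method has a variance bound in terms of the best sequence of importance functions in each stratum of scenarios. That bound loses a factor $L+1$, contains a residual term exponential in $L$, and presumes that exponentially many optimal coefficients are known. In this paper, we construct from the same tests an exactly unbiased estimator that is computable in polynomial time and needs no knowledge of the vehicle. Its variance bound holds for every number $n$ of tests. The factor $L+1$ becomes $1+\varepsilon$, the reciprocal mixture weight is replaced by a likelihood ratio that is never larger and can be exponentially smaller, and the remainder has order $n^{-2}$. The main tool is an operation that caps a likelihood-ratio martingale while keeping its mean known. We also show that the leading term is sharp and that, for a single stratum, both terms are minimax optimal up to absolute constants.
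\end{abstract}

\begin{IEEEkeywords}
Adaptive safety evaluation, connected and automated vehicles, control variates, mixture importance sampling, minimax optimality
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{rashes} of connected and automated vehicles (CAVs) are too rare for their rate to be estimated at reasonable cost by ordinary driving \cite{kalra}. The naturalistic and adversarial driving environment (NADE) \cite{nade} shortens the evaluation by importance sampling. At a few critical moments, background vehicles act according to an importance function derived from a surrogate model (SM) of the CAV. Since any one SM may be wrong, $J$ importance functions are mixed with weights $\alpha_1,\dots,\alpha_J$. One would then like an accuracy comparable to that of the best SM at each critical moment.

For a single sampling step, Owen and Zhou \cite{owenzhou} achieved this with control variates (CV). With optimal coefficients, the variance is at most $1/\alpha_j$ times that of the $j$th importance function, for every $j$ (see also \cite{heowen}). Yang \textit{et al}.\ \cite{yang} extended the idea to scenarios with up to $L$ critical moments. Their sparse control variates (SCV) method groups scenarios by the number $l$ of critical moments and uses one CV for each of the $J^l$ sequences $\bj=(j_1,\dots,j_l)$. Their main theorem bounds the asymptotic variance by
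\begin{equation}\label{eq:old}
B_{\mathrm{SCV}}\triangleq(L+1)\left[\sigma_0^2+\sum_{l=1}^L\min_{\bj}\left\{\frac{\sigma_\bj^2}{\alpha_\bj}+\frac{3\mu_l^2}{\alpha_\bj^2}\right\}\right].
\end{equation}
Here $\alpha_\bj=\prod_t\alpha_{j_t}$, $\mu_l$ is the crash rate contributed by stratum $l$, and $\sigma_\bj^2$ measures the quality of $\bj$ in that stratum. The bound concerns an oracle that knows the optimal coefficients and the stratum probabilities, both of which depend on the CAV.

Several lines of work are related. Later methods for CAVs \cite{dense} and for general simulation \cite{henderson} optimize the sampling distribution, whereas we take the tests as given. Portier and Segers \cite{portier} gave asymptotic results for fitted coefficients when there are far fewer CV than samples. Leluc \textit{et al}.\ \cite{leluc} obtained finite-sample bounds logarithmic in the number of CV. These involve a sub-Gaussian parameter in place of the variance and need a restricted eigenvalue condition, and their estimator processes every CV. Martingale CV that require no transition model are standard in off-policy evaluation \cite{jiang,kallus}. Lee and Ma \cite{leema} reduced the finite-sample error of one-step off-policy estimators to the regret of online regression. For SCV, however, generic aggregation under square loss enumerates all $J^l$ sequences. We know of no earlier polynomial-time estimator with a finite-sample guarantee of Owen--Zhou type against all these sequences.

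We obtain one with \emph{capped control variates} (CCV). For every $n$ and every $\varepsilon\in(0,1]$, the CCV estimator $\hat\mu$ is unbiased and satisfies
\begin{equation}\label{eq:new}
n\Var(\hat\mu)\leqslant\sum_{l=0}^L\min_\bj\left\{(1+\varepsilon)\rho_\bj v_\bj+\frac{C\mu_l^2\rho_\bj^2\log(eJ^l\rho_\bj)}{\varepsilon^5\,n}\right\}.
\end{equation}
Here $v_\bj\leqslant\sigma_\bj^2+\mu_l^2$ is the variance of importance sampling with $\bj$, and $\rho_\bj\leqslant1/\alpha_\bj$ bounds the likelihood ratio of $\bj$ to the mixture on the crashes of the stratum. Throughout, $C$ denotes an absolute constant that may change between occurrences. Theorem~\ref{thm:main} is stronger still, because it allows $\rho_\bj$ to be replaced by a truncation level.

The method has three parts. First, a likelihood-ratio martingale is capped in a way that keeps its mean known. Ordinary truncation \cite{ionides} changes the mean by an unknown amount. Second, the capped martingales of different strata are stacked so that their risks add, which removes the factor $L+1$. Third, this risk is controlled through a logarithmic loss, for which learning among $J^l$ sequences factorizes over critical moments.

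Some ingredients are classical. The cap uses the multiplicative decomposition of a nonnegative submartingale. The learning rule is exponential weighting with online-to-batch conversion \cite{cbl}, applied to a weighted likelihood as in the cross-entropy method \cite{ce}. The cap level is selected by truncated min--max comparisons in the manner of Audibert and Catoni \cite{audibert}. The lower bounds use the Cram\'er--Rao inequality and the hypercube and two-point methods \cite{tsybakov}.

Section~\ref{sec:pre} fixes the model, and Section~\ref{sec:problem} examines the existing bound. Section~\ref{sec:method} constructs the estimator, and Section~\ref{sec:theory} proves its accuracy, efficiency and optimality. Section~\ref{sec:case} works out an example, and Section~\ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Testing in NADE}

A scenario is a sequence $x=(s_0,a_0,\dots,s_T,a_T)$ of states and background actions, taken from finite sets $\mathcal S$ and $\mathcal A$. The history up to the current state determines whether a time step is critical, and at most $L$ steps are. In naturalistic driving, actions follow known conditional distributions $p$. In NADE, critical actions instead follow the known mixture $q_\alpha=\sum_{j=1}^J\alpha_jq_j$, with all $\alpha_j>0$. We call these known objects the \emph{design}. The laws of the initial state and of the transitions are unknown and are the same in both environments. Together with the crash probability $\mathbb P(A|x)\in[0,1]$, which a test of $x$ reveals, they form the \emph{vehicle}. All conditional distributions may depend on the whole history.

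Write $p(x)$ and $q_\alpha(x)$ for the two laws of the scenario. As in \cite{yang}, assume that $q_\alpha(x)>0$ whenever $\mathbb P(A|x)p(x)>0$. Scenarios with $q_\alpha(x)=0$ are discarded. The tests $X_1,\dots,X_n$ are independent with law $q_\alpha$, and expectations refer to this law. The weighted result and the crash rate are
\[
Y(x)\triangleq\frac{\mathbb P(A|x)p(x)}{q_\alpha(x)},\qquad \mu\triangleq\E Y.
\]
The unknown transitions cancel in $Y$. The plain NADE estimator is $\bar Y=n^{-1}\sum_iY(X_i)$.

\subsection{Strata and Sequences of Importance Functions}

Let $\cX_l$ be the set of scenarios with exactly $l$ critical moments, and put $Y_l\triangleq Y\mathbb I_{\cX_l}$ and $\mu_l\triangleq\E Y_l$. Let $r_{t,j}(x)$ be the ratio $q_j/q_\alpha$ of the conditional probabilities of the $t$th critical action of $x$. If there is no such action, set $r_{t,j}(x)=1$. For $\bj\in\{1,\dots,J\}^l$, define
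\[
w_\bj\triangleq\prod_{t=1}^lr_{t,j_t}\leqslant\frac1{\alpha_\bj},\qquad q_\bj\triangleq w_\bj q_\alpha,\qquad \xi_\bj\triangleq q_\bj(\cX_l).
\]
Let $\mathcal J_l$ contain the sequences of length $l$ with $w_\bj>0$ wherever $Y_l>0$. Other sequences miss part of $\mu_l$ and are excluded from all minima. An empty minimum is $+\infty$, and $0/0=0$. For $\bj\in\mathcal J_l$, put
\[
\sigma_\bj^2\triangleq\sum_{x\in\cX_l}\left(\frac{\mathbb P(A|x)p(x)}{q_\bj(x)}-\mu_l\right)^2q_\bj(x),\qquad
v_\bj\triangleq\E\left[\frac{Y_l^2}{w_\bj}\right]-\mu_l^2=\sigma_\bj^2+(1-\xi_\bj)\mu_l^2 .
\]
The first quantity is the one used in \cite{yang}. The second is the variance of the importance sampling estimator of $\mu_l$ from one draw of $q_\bj$. For $l=0$ there is only the empty sequence, with $w_\emptyset=1$ and $v_\emptyset=\Var(Y_0)\triangleq\sigma_0^2$.

Let $\rho_\bj$ be the least number $M\geqslant1$ such that $w_\bj\leqslant M$ wherever $Y_l>0$. For any $M\geqslant1$, define
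\[
V_\bj(M)\triangleq M\,\E\left[\frac{Y_l^2}{w_\bj\wedge M}\right]-M\mu_l^2
=Mv_\bj+\E\left[Y_l^2\left(1-\frac M{w_\bj}\right)_+\right],
\]
where $\wedge$ is the minimum and $(\cdot)_+$ is the positive part. Thus $V_\bj(M)=Mv_\bj$ for $M\geqslant\rho_\bj$. The first expression also shows that
\begin{equation}\label{eq:V}
V_\bj(M)/M\ \text{is nonincreasing},\qquad \E Y_l^2\leqslant V_\bj(M)+M\mu_l^2 .
\end{equation}

\section{Problem Formulation}\label{sec:problem}

\subsection{Sparse Control Variates}

Given coefficients $\beta=(\beta_\bj)$, the SCV method averages
\[
Y^\beta\triangleq Y-\sum_{l=1}^L\ \sum_{\bj\in\{1,\dots,J\}^l}\beta_\bj\big(w_\bj\mathbb I_{\cX_l}-\xi_\bj\big)
\]
over the tests. Its guarantee, which we use only for comparison, is as follows.

\begin{lemma}[{\cite[Theorem 2]{yang}}]\label{lem:old}
$\min_\beta\Var(Y^\beta)\leqslant B_{\mathrm{SCV}}$.
\end{lemma}

\subsection{Limitations of the Existing Bound}

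First, Lemma~\ref{lem:old} does not certify any gain from CV. Distinct $Y_l$ have nonpositive covariances, and $\E Y_l^2\leqslant(v_\bj+\mu_l^2)/\alpha_\bj$. Hence $\beta=0$ already gives
\[
\Var(Y)\leqslant\sigma_0^2+\sum_{l=1}^L\min_\bj\frac{\sigma_\bj^2+2\mu_l^2}{\alpha_\bj}\leqslant B_{\mathrm{SCV}}.
\]
Second, $Y^\beta$ involves the probabilities $\xi_\bj$, which generally depend on the unknown vehicle. Algorithm~1 of \cite{yang} avoids them by centering the regressors at their sample means. Each fitted intercept is then a sample mean, so the point estimate equals $\bar Y$. Third, there are at least $J^L$ coefficients, and the lemma does not account for the error made in fitting them.

Our goal is a bound that removes the losses in \eqref{eq:old} and applies to an estimator computed efficiently from the design and the tests alone.

\section{Adaptive Safety Evaluation with Capped Control Variates}\label{sec:method}

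\subsection{Capped Control Variates}

Let $\E_t$ denote conditional expectation given the history just before the $t$th critical action, or given the whole scenario if that action does not occur. A \emph{control martingale} is a sequence $U=(U_0,\dots,U_L)$ of nonnegative variables such that $U_0$ is a known constant, $U_t$ is a known function of this history and the $t$th critical action, and $\E_tU_t=U_{t-1}$. For such functions, $\E_t$ is a sum over $\mathcal A$ with known probabilities. Moreover, $\E U_L=U_0$ for every vehicle.

Since $\E_tr_{t,j}=1$, any probability vectors $\gamma_1,\dots,\gamma_l$ on $\{1,\dots,J\}$ give a control martingale
\[
W_t^\gamma\triangleq\prod_{s=1}^{t\wedge l}\ \sum_{j=1}^J\gamma_{s,j}r_{s,j},\qquad W_0^\gamma=1 .
\]
For a control martingale $U$, define $\bar U=\Cp(U)$ by
\[
\bar U_0\triangleq U_0\wedge1,\qquad
1-\bar U_t\triangleq\frac{(1-\bar U_{t-1})(1-U_t)_+}{\E_t(1-U_t)_+}.
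\]

\begin{lemma}\label{lem:cap}
$\bar U$ is a control martingale, and $U_t\wedge1\leqslant\bar U_t\leqslant1$ for all $t$.
\end{lemma}

\begin{IEEEproof}
The inequalities hold at $t=0$. If they hold at $t-1$, Jensen's inequality gives
\[
0\leqslant1-\bar U_{t-1}\leqslant(1-U_{t-1})_+\leqslant\E_t(1-U_t)_+ .
\]
Hence $0\leqslant1-\bar U_t\leqslant(1-U_t)_+$. If the denominator is positive, the definition gives $\E_t\bar U_t=\bar U_{t-1}$. If it vanishes, then $\bar U_{t-1}=\bar U_t=1$.
\end{IEEEproof}

\subsection{Stacking the Strata}

Suppose that each stratum has a height $b_l\geqslant0$ and a control martingale $U^l$ with values in $[0,1]$. List the strata as $l_0,\dots,l_L$ in order of nonincreasing height, and define
\begin{equation}\label{eq:stack}
F^{-1}\triangleq0,\qquad F^k\triangleq\Cp(F^{k-1}+U^{l_k}),\qquad
h_t\triangleq\sum_{k=0}^Lb_{l_k}\big(F_t^k-F_t^{k-1}\big).
\end{equation}
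By Lemma~\ref{lem:cap}, $\E h_L=h_0$. Our control variate is $h_L-h_0$.

To measure its quality one stratum at a time, fix $\eta\in(0,1/12]$. For $y,b,u\geqslant0$, let
\[
\Lambda(y,b,u)\triangleq\inf_{0<z\leqslant1}\left\{\frac{y^2}z+\frac{b^2}\eta(z-u)_+\right\},\qquad
\cL(y,b,u)\triangleq\Lambda(y,b,u)-2by+b^2u .
\]
The function $\Lambda$ is nonincreasing in $u$ and depends on $u$ only through $u\wedge1$. Also $\Lambda(0,b,u)=0$ and $\Lambda(y,0,u)=y^2$. For $y,b>0$ and $u\leqslant1$, the infimum is attained at $\sqrt\eta\,y/b$ clipped to $[u,1]$.

\begin{lemma}\label{lem:stack}
For $u\in[0,1]$ we have $\cL(y,b,u)\geqslant0$. The control variate in \eqref{eq:stack} satisfies
\[
(1-\eta)\,\E(Y-h_L)^2\leqslant\sum_{l=0}^L\E\,\cL(Y_l,b_l,U_L^l).
\]
\end{lemma}

\begin{IEEEproof}
Let $\zeta\geqslant0$ be a step function on $(0,1]$ with $\zeta\geqslant b$ on $(0,u]$. We first show that
\begin{equation}\label{eq:step}
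(1-\eta)\Big(y-\int\zeta\Big)^2\leqslant\Lambda(y,b,u)-2by+\int\zeta^2 .
\end{equation}
Fix $z\in(0,1]$, and put $\delta=(z-u)_+$ and $\tilde\zeta=\max\{\zeta,b\mathbb I_{(0,z]}\}$. The two functions differ on a set of length at most $\delta$. Hence $\nu\triangleq\int(\tilde\zeta-\zeta)\in[0,b\delta]$ and $\int\tilde\zeta^2\leqslant\int\zeta^2+b^2\delta$. By Jensen's inequality,
\[
\Big(y-\int\zeta-\nu\Big)^2\leqslant\int\Big(\frac yz\mathbb I_{(0,z]}-\tilde\zeta\Big)^2\leqslant\frac{y^2}z-2by+\int\zeta^2+b^2\delta .
\]
Now use $(1-\eta)(a+\nu)^2\leqslant a^2+(1/\eta-1)\nu^2$ and $\nu^2\leqslant b^2\delta$, and take the infimum over $z$. This proves \eqref{eq:step}. The choice $\zeta=b\mathbb I_{(0,u]}$ gives $\cL\geqslant0$.

Next fix a scenario. Lemma~\ref{lem:cap} gives $\max\{F_L^{k-1},U_L^{l_k}\}\leqslant F_L^k\leqslant1$. Let $\zeta$ equal $b_{l_k}$ on $(F_L^{k-1},F_L^k]$ for each $k$, and zero elsewhere. Then $\int\zeta=h_L$. Since the heights are ordered, $\zeta\geqslant b_l$ on $(0,U_L^l]$ for every $l$. Apply \eqref{eq:step} to the stratum containing the scenario. All other strata have $Y_l=0$, so
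\[
(1-\eta)(Y-h_L)^2\leqslant\sum_{l=0}^L\big[\Lambda(Y_l,b_l,U_L^l)-2b_lY_l\big]+\int\zeta^2 .
\]
Taking expectations completes the proof, because
\[
\E\int\zeta^2=\sum_kb_{l_k}^2(F_0^k-F_0^{k-1})\leqslant\sum_lb_l^2U_0^l=\sum_lb_l^2\,\E U_L^l .
\]
\end{IEEEproof}

\subsection{Learning the Control Parameters}\label{sec:alg}

If $n<\eta^{-5}$, set $\hat\mu=\bar Y$. Otherwise let $N=\lceil\eta n\rceil$, so that $\eta^{-4}\leqslant N\leqslant2\eta n$. Split the tests into three batches of size $N$ and a final batch of size $n-3N$. Let $M_k=(1+\eta)^{k-1}$ for $k=1,\dots,K$, where $K$ is the first index with $M_K\geqslant N$. Steps 1--3 are performed separately for each stratum $l$, whose index is mostly suppressed.

\emph{Step 1 (scale).} Let $m$ be the average of $Y_l$ over the first batch. Put $b^{(k)}=mM_k$.

\emph{Step 2 (shape).} For each $k\geqslant1$, start with uniform vectors $\gamma_1,\dots,\gamma_l$ and pass through the second batch. At a test $X$, let $y=Y_l(X)$, $b=b^{(k)}$ and $u=W_L^\gamma(X)/M_k$. If $y>0$, $b>0$ and $0<u\leqslant1$, update every $\gamma_t$ by
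\begin{equation}\label{eq:update}
\gamma_{t,j}\leftarrow\frac{\gamma_{t,j}\,r_{t,j}(X)^\lambda}{\sum_{j'}\gamma_{t,j'}\,r_{t,j'}(X)^\lambda},\qquad
\lambda=\min\left\{1,\frac{\eta y^2}{b^2u}\right\}.
\end{equation}
The denominators are positive because $u>0$. In all other cases set $\lambda=0$ and leave $\gamma$ unchanged. Let $\gamma^i$ be the value held just before the $i$th test of the batch. Draw $I$ uniformly from $\{1,\dots,N\}$, independently of the tests, and set $U^{(k)}=\Cp(W^{\gamma^I}/M_k)$. Add the candidate $b^{(0)}=0$, $U^{(0)}=0$.

\emph{Step 3 (cap level).} If $m=0$, select $\hat k=0$. Otherwise, write $\cL_k=\cL(Y_l,b^{(k)},U_L^{(k)})$ and let $\psi$ clip its argument to $[-1,1]$. Put $\pi_0=0$ and, for $0\leqslant k'<k\leqslant K$,
\[
\kappa_k=\frac{8m^2M_k^2}{\eta^2},\qquad
\pi_k=\frac{3\kappa_k\log M_k}{\eta N},\qquad
\hat\Delta_{kk'}=\frac{\kappa_k}N\sum_X\psi\left(\frac{\cL_k(X)-\cL_{k'}(X)}{\kappa_k}\right),
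\]
where the sum is over the third batch. With $\hat\Delta_{k'k}=-\hat\Delta_{kk'}$ and $\hat\Delta_{kk}=0$, select $\hat k$ to minimize
\[
\Phi(k)\triangleq\max_{k'}\{\hat\Delta_{kk'}+\pi_k-\pi_{k'}\}.
\]
Assign $(b_l,U^l)=(b^{(\hat k)},U^{(\hat k)})$ to the stratum.

\emph{Step 4 (evaluation).} Form $h$ by \eqref{eq:stack} and return
\[
\hat\mu\triangleq h_0+\frac1{n-3N}\sum_{i=3N+1}^n\big[Y(X_i)-h_L(X_i)\big].
\]

Along a given scenario, each capped martingale is computed by storing its possible next values, one for each action. Given the action probabilities, the procedure therefore takes $O\big(nLK(LJ|\mathcal A|+K)\big)$ arithmetic operations and evaluations of elementary functions, where $K=O(\eta^{-1}\log n)$. It never lists the $J^l$ sequences.

\section{Theoretical Analysis}\label{sec:theory}

Means and variances of $\hat\mu$ below include the randomness of all four steps.

\subsection{Accuracy Analysis}

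\begin{theorem}\label{thm:unbiased}
$\E\hat\mu=\mu$ for every $n$ and every vehicle.
\end{theorem}

\begin{IEEEproof}
The estimator $\bar Y$ is unbiased. For $n\geqslant\eta^{-5}$, condition on Steps 1--3. The final batch is independent of these steps and $\E h_L=h_0$, so the conditional mean of $\hat\mu$ is $\mu$.
\end{IEEEproof}

\subsection{Efficiency Analysis}

Fix a stratum $l$. Let $R_k$ be the mean of $\cL_k$ over a fresh scenario, given Steps 1 and 2. In particular, $R_0=\E Y_l^2$. The next two lemmas analyze Steps 2 and 3.

\begin{lemma}\label{lem:learn}
For $k\geqslant1$ and $\bj\in\mathcal J_l$,
\[
\E[R_k\mid m]\leqslant V_\bj(M_k)+M_k(m-\mu_l)^2+\frac{m^2M_k^2\,l\log J}{\eta N}.
\]
\end{lemma}

\begin{IEEEproof}
Write $M=M_k$ and $b=mM$. Let $y_i$, $w_i$, $W_i$ and $\lambda_i$ be the values of $Y_l$, $w_\bj$, $W_L^{\gamma^i}$ and $\lambda$ at the $i$th test of the second batch. Put $u_i=W_i/M$ and $\Gamma_i=\prod_t\gamma^i_{t,j_t}$. An update requires $y_i>0$, which implies $w_i>0$. Thus every $\Gamma_i$ is positive, and $W_i\geqslant\Gamma_iw_i>0$ whenever $y_i>0$. We claim that
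\begin{equation}\label{eq:regret}
\Lambda(y_i,b,u_i)\leqslant\frac{My_i^2}{w_i\wedge M}+\frac{b^2}\eta\log\frac{\Gamma_{i+1}}{\Gamma_i}.
\end{equation}

If there is no update, then $y_i=0$, $b=0$ or $u_i>1$. In each case $\Lambda=y_i^2$ and $\Gamma_{i+1}=\Gamma_i$, so \eqref{eq:regret} holds.

If there is an update, let $c=b^2\lambda_i/\eta=\min\{b^2/\eta,\,y_i^2/u_i\}$. The function
\[
\phi(z)=y_i^2/z+c\log(z/u_i)
\]
is minimized on $(0,1]$ at $z_0=1\wedge(y_i^2/c)\geqslant u_i$. Either $z_0=u_i$ or $c=b^2/\eta$. Since $z_0-u_i\leqslant\log(z_0/u_i)$, both cases give $\Lambda(y_i,b,u_i)\leqslant\phi(z_0)$. Therefore
\[
\Lambda(y_i,b,u_i)\leqslant\phi\left(\frac{w_i\wedge M}M\right)\leqslant\frac{My_i^2}{w_i\wedge M}+\frac{b^2}\eta\lambda_i\log\frac{w_i}{W_i}.
\]
As $\lambda_i\leqslant1$, concavity bounds each denominator in \eqref{eq:update} by $(\sum_j\gamma^i_{t,j}r_{t,j})^{\lambda_i}$. Hence $\Gamma_{i+1}/\Gamma_i\geqslant(w_i/W_i)^{\lambda_i}$, which proves \eqref{eq:regret}.

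Average \eqref{eq:regret} over $i$, using $\Gamma_1=J^{-l}$ and $\Gamma_{N+1}\leqslant1$. Given $m$, the $i$th test is independent of $\gamma^i$. Hence, for a fresh scenario,
\[
\E\big[\Lambda(Y_l,b,W_L^{\gamma^I}/M)\mid m\big]\leqslant V_\bj(M)+M\mu_l^2+\frac{b^2l\log J}{\eta N}.
\]
By Lemma~\ref{lem:cap}, replacing $W_L^{\gamma^I}/M$ by $U_L^{(k)}$ does not increase $\Lambda$, and $U_L^{(k)}$ has mean $1/M$. The other two terms of $\cL_k$ thus contribute $-2mM\mu_l+m^2M$, which gives the result.
\end{IEEEproof}

\begin{lemma}\label{lem:select}
Conditionally on Steps 1 and 2,
\[
(1-\eta)\,\E R_{\hat k}\leqslant(1+3\eta)\min_k(R_k+\pi_k)+\frac{38m^2}{\eta^4N}.
\]
\end{lemma}

\begin{IEEEproof}
If $m=0$, all $R_k$ are equal and all $\pi_k$ vanish, so assume $m>0$. For $u\in[0,1]$, taking $z=1$ gives $\cL\leqslant y^2+b^2/\eta$. Also $\cL\geqslant\max\{0,y^2-2by\}\geqslant(y-2b)_+^2$. Since $2\leqslant\eta^{-1/2}$, it follows that $|\sqrt{\cL}-y|\leqslant b/\sqrt\eta$. Thus, for $k'<k$,
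\[
(\cL_k-\cL_{k'})^2\leqslant\frac{4m^2M_k^2}\eta\big(\sqrt{\cL_k}+\sqrt{\cL_{k'}}\big)^2\leqslant\eta\kappa_k(\cL_k+\cL_{k'}).
\]
For all real $s$, $e^{\pm\psi(s)}\leqslant1\pm s+s^2$. By independence of the tests, the variables
\[
Z^\pm_{kk'}\triangleq\pm(\hat\Delta_{kk'}-R_k+R_{k'})-\eta(R_k+R_{k'})
\]
therefore satisfy $\E\exp(NZ^\pm_{kk'}/\kappa_k)\leqslant1$. Using $s_+\leqslant e^s$, we obtain $\E(Z^\pm_{kk'}-\eta\pi_k)_+\leqslant\kappa_k/(NM_k^3)$. Let $\Xi$ be the sum of these positive parts over both signs and all pairs $k'<k$. Then
\[
\E\,\Xi\leqslant\frac{16m^2}{\eta^2N}\sum_{k\geqslant1}\frac k{(1+\eta)^{k-1}}=\frac{16(1+\eta)^2m^2}{\eta^4N}\leqslant\frac{19m^2}{\eta^4N}.
\]
Put $Q_k=R_k+\pi_k$. By the definition of $\Xi$, for all $k$ and $k'$,
\[
\big|\hat\Delta_{kk'}+\pi_k-\pi_{k'}-(Q_k-Q_{k'})\big|\leqslant\eta(Q_k+Q_{k'})+\Xi .
\]
If $k_*$ minimizes $Q_k$, this gives
\[
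(1-\eta)Q_{\hat k}-(1+\eta)Q_{k_*}-\Xi\leqslant\Phi(\hat k)\leqslant\Phi(k_*)\leqslant2\eta Q_{k_*}+\Xi .
\]
Rearrange, use $R_{\hat k}\leqslant Q_{\hat k}$, and take expectations.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0\geqslant12$ and $C$ with the following property. For $\varepsilon\in(0,1]$, let $\hat\mu$ be the estimator of Section~\ref{sec:alg} with $\eta=\varepsilon/C_0$. Then, for every design, every vehicle and every $n\geqslant1$,
\begin{equation}\label{eq:main}
n\Var(\hat\mu)\leqslant\sum_{l=0}^L\ \min_{\bj\in\mathcal J_l}\ \inf_{M\geqslant1}\left\{(1+\varepsilon)V_\bj(M)+\frac{C\mu_l^2M^2\log(eJ^lM)}{\varepsilon^5\,n}\right\}.
\end{equation}
In particular, the choice $M=\rho_\bj$ gives \eqref{eq:new}.
\end{theorem}

\begin{IEEEproof}
If $n<\eta^{-5}$, then $n\Var(\hat\mu)\leqslant\sum_l\E Y_l^2$. The claim follows from \eqref{eq:V} and $M\leqslant M^2/(\eta^5n)$.

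Let $n\geqslant\eta^{-5}$. Fix $l$, $\bj\in\mathcal J_l$ and $M\geqslant1$, and write
\[
V=V_\bj(M),\qquad\Theta=\frac{M^2\log(eJ^lM)}{\eta^4N},\qquad s^2=\E(m-\mu_l)^2 .
\]
Then $\E m^2=\mu_l^2+s^2$, and \eqref{eq:V} gives $s^2\leqslant(V+M\mu_l^2)/N$. We show that
\begin{equation}\label{eq:stratum}
\E R_{\hat k}\leqslant(1+C\eta)V+C\Theta\mu_l^2 .
\end{equation}

Suppose first that $\Theta\leqslant M$. Then $M\leqslant\eta N$, so some grid point satisfies $M\leqslant M_k\leqslant(1+\eta)M$. By \eqref{eq:V}, $V_\bj(M_k)\leqslant(1+\eta)V$. The penalty $\pi_k$ and the last terms of Lemmas~\ref{lem:learn} and~\ref{lem:select} are each at most $C\Theta m^2$. These two lemmas yield
\[
\E R_{\hat k}\leqslant(1+C\eta)V+CMs^2+C\Theta(\mu_l^2+s^2).
\]
Since $\Theta s^2\leqslant Ms^2\leqslant\eta V+\Theta\mu_l^2$, we obtain \eqref{eq:stratum}.

Suppose next that $\Theta>M$. Then $R_0+\pi_0\leqslant V+\Theta\mu_l^2$ by \eqref{eq:V}. As $\eta^4N\geqslant1$, we also have
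\[
\frac{\E m^2}{\eta^4N}\leqslant\mu_l^2+s^2\leqslant\eta V+2\Theta\mu_l^2 .
\]
Lemma~\ref{lem:select} with $k=0$ again gives \eqref{eq:stratum}.

Finally, the conditional mean of $\hat\mu$ given Steps 1--3 is constant. Writing $R^l_{\hat k}$ for the selected risk in stratum $l$, Lemma~\ref{lem:stack} gives
\[
n\Var(\hat\mu)\leqslant\frac n{n-3N}\,\E(Y-h_L)^2\leqslant\frac1{(1-6\eta)(1-\eta)}\sum_{l=0}^L\E R^l_{\hat k}.
\]
Insert \eqref{eq:stratum}, with a separate choice of $\bj$ and $M$ in each stratum, and use $N\geqslant\eta n$. None of the constants so far depends on $\eta\leqslant1/12$. A sufficiently large $C_0$ therefore gives \eqref{eq:main}.
\end{IEEEproof}

\begin{remark}
For a direct comparison with Lemma~\ref{lem:old}, take $\varepsilon=n^{-1/6}$. Then
\begin{equation}\label{eq:limit}
\limsup_{n\to\infty}n\Var(\hat\mu)\leqslant\sum_{l=0}^L\min_\bj\rho_\bj v_\bj
\leqslant\sigma_0^2+\sum_{l=1}^L\min_\bj\frac{\sigma_\bj^2+(1-\xi_\bj)\mu_l^2}{\alpha_\bj}\leqslant\frac{B_{\mathrm{SCV}}}{L+1}.
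\end{equation}
This compares guarantees. We do not claim that $\hat\mu$ has a smaller variance than the SCV oracle for every vehicle.
\end{remark}

\begin{remark}
If every stratum has a sequence with $v_\bj=0$, then $\Var(\hat\mu)=O(n^{-2})$ for fixed $\varepsilon$. The zero-variance result of \cite[Theorem 3]{yang} requires oracle coefficients and exactly one critical moment. When there is exactly one critical moment, \eqref{eq:new} is a finite-sample form of the Owen--Zhou bound.
\end{remark}

\subsection{Optimality Analysis}

We first show that the leading term is sharp, including its constant and the sum over strata.

\begin{theorem}\label{thm:sharp}
For every $J=L\geqslant2$ and every $\alpha$, there are a design and a family of vehicles with $\mu_1,\dots,\mu_L>0$ such that each estimator $\tilde\mu$ unbiased on the family satisfies, throughout the family,
\[
n\Var(\tilde\mu)\geqslant\sum_{l=0}^L\min_\bj\rho_\bj v_\bj>0 .
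\]
\end{theorem}

\begin{IEEEproof}
Let the first step be critical, with actions $1,\dots,L$. Let $p$ be uniform and let $q_j$ choose action $j$ surely. After action $l$, with unknown probability $\vartheta_l\in(0,1)$, the scenario follows a fixed crash path in $\cX_l$. Otherwise it follows a fixed crash-free path in another stratum. Later steps have only one possible action.

Then $\mu=\sum_l\vartheta_l/L$. For $l\geqslant1$, the set $\mathcal J_l$ consists of the sequences starting with $l$. They have $\rho_\bj=1/\alpha_l$ and $v_\bj=\vartheta_l(1-\vartheta_l)/L^2$. The Fisher information of the tests is diagonal, with entries $n\alpha_l/[\vartheta_l(1-\vartheta_l)]$. The Cram\'er--Rao inequality gives the claim.
\end{IEEEproof}

\begin{remark}
In this family $\xi_\bj=\vartheta_l<1$. Thus the term $(1-\xi_\bj)\mu_l^2$ in \eqref{eq:limit} cannot be dropped when the stratum probabilities are unknown.
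\end{remark}

The remainder is also necessary, even for biased estimators. Consider designs with $J$ importance functions and exactly $L$ critical moments in every scenario. Any design can be put in this form by appending dummy critical moments. Let $\mathcal V(M,\tau)$ be the class of vehicles with $\mu>0$ for which some $\bj\in\mathcal J_L$ has $\rho_\bj\leqslant M$ and $v_\bj\leqslant\tau^2\mu^2$. Define
\[
\mathcal R_n\triangleq\sup_{\text{design}}\ \inf_{\tilde\mu}\ \sup_{\mathcal V(M,\tau)}\ \E\left(\frac{\tilde\mu}\mu-1\right)^2,
\]
where $\tilde\mu$ ranges over all estimators based on the $n$ tests.

\begin{theorem}\label{thm:minimax}
For $J,L\geqslant2$, $4\leqslant M\leqslant J^L$, $0\leqslant\tau\leqslant1$ and $n\geqslant1$,
\begin{equation}\label{eq:minimax}
\mathcal R_n\asymp\min\left\{1,\ \frac Mn,\ \frac{M\tau^2}n+\frac{M^2L\log J}{n^2}\right\},
\end{equation}
where $\asymp$ denotes equality up to absolute constant factors.
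\end{theorem}

\begin{IEEEproof}
The three upper bounds come from $\tilde\mu=0$, from $\bar Y$ with \eqref{eq:V}, and from Theorem~\ref{thm:main} with $\varepsilon=1$. For the last, note that $\log(eJ^LM)\leqslant3L\log J$.

For the lower bound, put
\[
G=\frac M2,\quad d=\lfloor\log_2J\rfloor,\quad
D=\min\big\{(L-1)d,\ \max\{1,\lfloor n/G\rfloor\}\big\},\quad
\delta=\frac14\min\Big\{1,\frac Gn\Big\}.
\]
Then $D\delta\leqslant1/4$ and $n\delta/G\leqslant1/4$. Let $\alpha_1=1-\min\{1/G,1/(4L)\}$, and let the other weights be equal.

The $L$ critical actions are independent. The first is ``open'' or ``closed'', with $p(\text{open})=1/G$. For $j\geqslant2$ let $q_j(\text{open})=1$, and choose $q_1(\text{open})$ so that $q_\alpha(\text{open})=1/G$. At moment $t\geqslant2$, the actions are $\{0\}\cup\mathcal B_t$, where $0\notin\mathcal B_t$, $|\mathcal B_t|\leqslant d$ and $\sum_t|\mathcal B_t|=D$. Each element of $\mathcal B_t$ has probability $\delta$ under $p$. The $q_j$ run through the laws $p(\,\cdot\mid\{0\}\cup S)$ for all $S\subseteq\mathcal B_t$, with repetitions if needed and with $q_1=p$.

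A vehicle is specified by sets $S_t\subseteq\mathcal B_t$ and a number $\vartheta\in(0,1]$. Let $\mathcal E$ be the event that the first action is open and the $t$th action lies in $\{0\}\cup S_t$ for every $t\geqslant2$. The final state is a crash with probability $\vartheta$ on $\mathcal E$, and never otherwise. The test result is the crash indicator, and the states reveal nothing else. Thus
\[
\mu=\frac\vartheta G\prod_{t=2}^L\big(1-\delta|\mathcal B_t\setminus S_t|\big).
\]
Some sequence $\bj$ draws the actions from $p(\,\cdot\mid\mathcal E)$. It satisfies
\[
v_\bj=\Big(\frac1\vartheta-1\Big)\mu^2,\qquad
\rho_\bj\leqslant\frac G{\alpha_1^{L-1}(1-D\delta)}\leqslant\frac{16G}9\leqslant M .
\]

First take $\vartheta=1$, and let the $D$ indicators of $a\in S_t$ be independent fair bits. Call the bit $(t,a)$ exposed if some test is open and takes action $a$ at moment $t$. Since $q_\alpha(a)\leqslant4\delta/3$, this has probability at most $4n\delta/(3G)\leqslant1/3$. Condition on all actions and all exposed bits. The data are then determined. The other bits remain independent and fair, because the law of the actions does not depend on them.

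Changing one bit from 0 to 1 raises $\mu$ by at least $3\delta/(4G)$. So the conditional covariance of $\mu$ with each unexposed bit, coded as $\pm1$, is at least $3\delta/(8G)$. By Bessel's inequality, the conditional variance of $\mu$ is at least $9\delta^2/(64G^2)$ times the number of unexposed bits. That number has mean at least $2D/3$, and $\mu\leqslant1/G$. Hence
\begin{equation}\label{eq:lower}
\mathcal R_n\geqslant\frac{3D\delta^2}{32}\geqslant\frac1C\min\left\{1,\frac Mn,\frac{M^2L\log J}{n^2}\right\}.
\end{equation}
If $\tau^2<G/n$, then $M\tau^2/n\leqslant M^2/n^2$, and \eqref{eq:lower} suffices.

Otherwise take $S_t=\mathcal B_t$ for all $t$, and compare
\[
\vartheta=\frac1{1+\tau^2}\qquad\text{and}\qquad\vartheta'=\vartheta\big(1+\tau\sqrt{G/n}\big)\leqslant1 .
\]
Both vehicles lie in $\mathcal V(M,\tau)$, and their crash rates satisfy $\mu'\leqslant2\mu$. For one test, the $\chi^2$ divergence of the second law from the first is $(\vartheta'-\vartheta)^2/[G\vartheta(1-\vartheta)]=1/n$. The likelihood ratio of all $n$ tests thus has second moment $(1+1/n)^n\leqslant e$. Suppose that $\tilde\mu$ has relative root mean squared error at most $\varphi$ for both vehicles. Writing $\E'$ for expectation under the second, Cauchy--Schwarz gives
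\[
\mu\tau\sqrt{G/n}=\mu'-\mu\leqslant\E'|\tilde\mu-\mu'|+\E'|\tilde\mu-\mu|\leqslant\varphi\mu'+\sqrt e\,\varphi\mu\leqslant4\varphi\mu .
\]
Therefore $\mathcal R_n\geqslant G\tau^2/(16n)$. Together with \eqref{eq:lower}, this proves \eqref{eq:minimax}.
\end{IEEEproof}

\begin{remark}
Suppose that an optimal sequence exists but is unknown, so that $\tau=0$. For relative error $\varphi\leqslant(CL\log J)^{-1/2}$, the worst-case number of tests is then of order $M\sqrt{L\log J}/\varphi$. The CCV estimator attains this without knowing $M$, $\tau$ or $\mu$. The lower bound is a worst case over designs and uses unequal mixture weights, so particular designs may be easier.
\end{remark}

\section{Analytical Case Study}\label{sec:case}

A synthetic example shows the value of the free level $M$ in \eqref{eq:main}. Let there be exactly $L\geqslant2$ critical moments with independent actions $a\in\{-1,1\}$. Take two importance functions $(1\pm a/\sqrt L)/2$ with equal weights, and let $p=q_\alpha$ be uniform. Suppose that $\mathbb P(A|x)=\mu w_\bj(x)$ for an unknown sequence $\bj$ and a sufficiently small unknown $\mu>0$.

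Here $B_{\mathrm{SCV}}=3(L+1)4^L\mu^2$, and the $2^L$ likelihood ratios used by SCV are linearly independent. Plain NADE has
\[
n\Var(\bar Y)=\big[(1+1/L)^L-1\big]\mu^2\geqslant\mu^2 .
\]
For CCV, we have $v_\bj=0$ and $\rho_\bj\leqslant e^{\sqrt L}$, compared with $1/\alpha_\bj=2^L$. Truncation gives more. Since $\E w_\bj^4=(1+6/L+1/L^2)^L\leqslant e^7$,
\[
V_\bj(M)\leqslant\mu^2\,\E\big[w_\bj^2\mathbb I_{\{w_\bj>M\}}\big]\leqslant e^7\mu^2/M^2 .
\]
For $n\geqslant L$, Theorem~\ref{thm:main} with $\varepsilon=1$ and $M=(n/L)^{1/4}$ yields
\[
n\Var(\hat\mu)\leqslant C\mu^2\sqrt{L/n}\,\log(en/L).
\]
Thus any prescribed factor of variance reduction over NADE is reached with a number of tests linear in $L$.

\section{Conclusion}\label{sec:end}

We have replaced the oracle bound for sparse control variates by a sharper finite-sample bound for an unbiased, polynomial-time estimator. Capping keeps the mean of the control variates known, stacking removes the factor $L+1$, and a factorized update competes with all sequences of importance functions. The leading term is sharp, and the remainder matches the minimax rate for a single stratum. The absolute constants and the power $\varepsilon^{-5}$ have not been optimized, and the method has not been tested on driving data. Both deserve further study, as does its combination with adaptive scenario generation.

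\end{document}
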